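# Proving output-polynomial time for perturbed polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Zippel placed sphere-constrained quadratic programming in **P** by combining an algorithm special to that problem with a bound on the polynomial satisfied by the optimal value. We show that a bound of the second kind yields a randomized algorithm by itself, for general nonconvex programs.

Take any polynomial program with equality constraints, and perturb its right-hand sides and linear costs by an arbitrarily small amount, using polynomially many random bits. With high probability, if the minimum is attained, it can be found exactly in time polynomial in the lengths of the input and of the minimal polynomial of the optimal value. With $k$ inequalities the time is multiplied by $2^k$, and a bound on the output length must be supplied. For a solvable square system with perturbed right-hand side, we count the complex solutions and produce any one of them in time polynomial in the lengths of the input and of one solution, even if there are exponentially many.

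Finally, consider a class of equality-constrained programs closed under changes of these data. Under boundedness and stability assumptions, it is exactly solvable in worst-case randomized polynomial time if and only if its optimal values have polynomial length.

## 1 Exact polynomial programming

This report concerns the problem

$$\begin{array}{ll}\text{minimize} & f_0(x)+c^Tx\\ \text{subject to} & f_i(x)=b_i,\quad i=1,\dots,m,\\ & f_i(x)\le b_i,\quad i=m+1,\dots,m+k,\end{array}\tag{1}$$

where $x\in\mathbb R^n$. The $f_i$ are arbitrary rational polynomials, listed term by term with exponents in unary. Let $L\ge n+m+k$ be the number of bits needed to write them. We call the rational vector $u=(b,c)$ the *data*. The *input length* counts both the polynomials and the data.

Few nonconvex cases of (1) are known to be tractable. Vavasis and Zippel [1990] treated a quadratic objective on a ball. They approximated the optimum by the bisection method of Ye and Karmarkar, showed that the optimal value is a root of a small integer polynomial, and finished by root separation. Barvinok [1993], Grigoriev and Pasechnik [2005] and Bienstock [2016] treated a fixed number of quadratic constraints. All of these algorithms rely on the quadratic structure.

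For general polynomials the standard methods are exponential in $n$; see Basu, Pollack and Roy [2006]. The bounds of Giusti, Lecerf and Salvy [2001], Bank et al. [2014] and Safey El Din and Spaenlehauer [2016] are polynomial in the degrees of certain auxiliary varieties. Heintz et al. [2000] deform a system whose solutions are all known. The monodromy method of Duff et al. [2019] needs only one known solution, but its analysis assumes a random model of the monodromy; see also Duff and Lee [2026]. We know of no earlier bound for the general problem in terms of the size of the answer.

That size is measured as follows. If the algebraic number $\alpha$ has minimal polynomial $p\in\mathbb Z[y]$, its *length* is
$$\operatorname{len}(\alpha)=\deg p+\lceil\lg\|p\|_1\rceil,$$
where $\|p\|_1$ is the sum of the absolute values of the coefficients. To compute $\alpha$ *exactly* is to output $p$ and a rational box isolating $\alpha$. The space required for this is polynomially related to $\operatorname{len}(\alpha)$.

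NP-hard problems can have short answers, so some hypothesis is needed. In the spirit of Spielman and Teng [2004], we perturb the data. A *grid of side $M$* is a set $u^\circ+\eta\{0,\dots,M-1\}^r$ with $u^\circ$ and $\eta>0$ rational. A statement holds for *almost all data* if it fails on at most a fraction $2^{-L}$ of every grid of side at least $2^{\beta(L)}$, where $\beta$ is a fixed polynomial. The grid may be placed anywhere and may be arbitrarily small. The polynomials $f_i$ are never perturbed.

Our first goal is to show that, for almost all data, the length of the answer is the only obstacle to finding it. When $k=0$ and the minimum is attained, a randomized algorithm solves (1) exactly in time polynomial in the lengths of the input and of the optimal value (Theorem 3). This rests on a result for square systems of equations whose running time can be exponentially smaller than the number of solutions (Theorem 2).

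Our second goal is a statement about unperturbed instances. For classes that are closed under changes of the data, and under the boundedness and stability assumptions of Section 5, a root bound like that of Vavasis and Zippel is necessary and sufficient for exact solution in randomized polynomial time (Theorem 4). These results give no fast algorithm for programs whose answers are long.

The key is Theorem 1: an algebraic function that takes a short value at a random point has low degree. A function of low degree can be recovered from the Taylor series of any one of its branches. The branch we use comes from a stationary point that we plant, and the global minimum is another branch of the same function.

## 2 Polynomial relations along a curve

We say *exponential* for a quantity bounded by $2^{L^{O(1)}}$. The degree of a polynomial is its total degree, and irreducibility is over $\mathbb C$. Four standard facts will be used.

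**(A)** A nonzero polynomial of degree $\delta$ vanishes on at most a fraction $\delta/M$ of a grid of side $M$ (Zippel [1979], Schwartz [1980]).

**(B)** If a variety in $\mathbb C^\nu$ is defined by polynomials of degree at most $d$, the degrees of its components sum to at most $d^\nu$. Projection does not raise degree, and a proper subvariety lies in a hypersurface of no greater degree (Heintz [1983]). With Sard's theorem, this shows that the critical values of a polynomial map of size $L^{O(1)}$ lie in a hypersurface of exponential degree.

**(C)** Suppose $Q$ is irreducible, involves $y$, and does not divide $P$. Then $\operatorname{res}_y(P,Q)$ is nonzero, belongs to the ideal $(P,Q)$, and has degree at most $\deg P\cdot\deg Q$.

**(D)** Given algebraic numbers that together generate a field of degree at most $e$, one can evaluate a rational polynomial at them exactly, in time polynomial in $e$ and the input length. Indeed, the result has polynomial length by the usual height inequalities, so it can be recovered from polynomially many digits (Kannan, Lenstra and Lovász [1988]). Reality and order are then decided by root separation.

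Let $\Phi(u,y)$ be irreducible and involve $y$. We call $u$ *ordinary* for $\Phi$ if $\operatorname{res}_y(\Phi,\Phi_y)$ is nonzero at $u$. Then $\Phi(u,\cdot)$ has full degree and simple roots.

Recovering a polynomial from one power series root is a technique of Kaltofen [1985]. The first two lemmas are the standard tools for it.

**Lemma 1** *Let $E(z,t)=0$ be $N$ rational polynomial equations in $z\in\mathbb C^N$ and $t\in\mathbb C$. Let $(z_0,0)$ be a rational solution at which $J=E_z$ is nonsingular. Then the first $K$ Taylor coefficients of the solution $z(t)$ through $z_0$ can be computed in time polynomial in $K$ and the length of $(E,z_0)$.*

PROOF. Put $\zeta=z-z_0$ and $H(\zeta,t)=\zeta-J^{-1}E(z_0+\zeta,t)$. The equations become $\zeta=H(\zeta,t)$. Every monomial of $H$ is divisible by $t$ or is at least quadratic in $\zeta$. Hence each substitution into $H$ gives one more correct coefficient, and the substitution can be done without expanding $H$.

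The coefficients of $H$ have a common denominator $\rho$, and their absolute values sum to at most some $A\ge1$, where $\rho$ and $A$ have polynomially many bits. The scaling $\zeta=\rho\zeta'$, $t=\rho^2t'$ makes the iteration integral. So the denominator of the $i$th coefficient divides $\rho^{2i}$. For $|t|\le1/(4A^2)$, all iterates starting from $\zeta=0$ satisfy $\|\zeta\|_\infty\le1/(2A)$. By Cauchy's estimate the $i$th coefficient is at most $(4A^2)^i$. ∎

**Lemma 2** *Let $\varphi(t)$ be holomorphic near $0$, with $Q(t,\varphi(t))=0$ for some $Q\ne0$ of degree at most $\delta$. If $\deg P\le e$ and $P(t,\varphi(t))=O(t^{e\delta+1})$, then $P(t,\varphi(t))=0$.*

PROOF. We may take $Q$ irreducible. If $Q$ does not divide $P$, then (C) gives a nonzero polynomial in $t$ of degree at most $e\delta$ that is $O(t^{e\delta+1})$. This is impossible. ∎

We next show that along a random curve, a relation observed on one branch holds on all branches. Let $V\subset\mathbb C^N\times\mathbb C^r$ be an irreducible variety that coincides near $(z_0,u_0)$ with the graph of a holomorphic map $z(u)$. Let $g(z)$ be a polynomial, and suppose $G(u,g(z))=0$ on $V$ for some $G\neq0$ of degree at most $\Delta$. Consider the curves
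$$u(t)=p(t)+q(t)w,\qquad w\in\mathbb C^r.$$
Here $p$ is a vector polynomial and $q\ne0$ is a scalar polynomial, both of degree at most 2, with $p(0)=u_0$ and $q(0)=0$.

Fix $e\le2\Delta$ and put $K=4\Delta^2+1$. Write $\varphi_w(t)=g(z(u(t)))$, and let $\mathcal R_w$ be the space of polynomials $P(t,y)$ of degree at most $e$ with $P(t,\varphi_w(t))=O(t^K)$.

**Lemma 3** *There is a nonzero polynomial $\mu$ of degree at most $24\Delta^4$ such that the following hold whenever $\mu(w)\neq0$.*

*(a) The dimension of $\mathcal R_w$ does not depend on $w$, and it is positive if $e=2\Delta$.*

*(b) If $P\in\mathcal R_w$, $q(t)\ne0$ and $(z,u(t))\in V$, then $P(t,g(z))=0$.*

PROOF. The coefficient of $t^i$ in $\varphi_w$ is a polynomial in $w$ of degree at most $i$. Thus $\mathcal R_w$ is the kernel of a matrix with at most $6\Delta^2$ columns, whose entries have degree at most $4\Delta^2$ in $w$. Let $\mu$ be a largest minor that is not identically zero. Cramer's rule gives polynomials $P(t,y;w)$ that lie in $\mathcal R_w$ for every $w$ and form a basis when $\mu(w)\ne0$. For generic $w$, the polynomial $G(u(t),y)$ is nonzero, has degree at most $2\Delta$, and vanishes at $y=\varphi_w(t)$. This proves (a).

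Let $P(t,y;w)$ be one of the basis polynomials. By Lemma 2, $P(t,\varphi_w(t);w)=0$ for generic $w$, and therefore for all $w$. Now consider the function
$$(t,z,u)\longmapsto P\Big(t,\,g(z);\,\frac{u-p(t)}{q(t)}\Big).$$
It is regular on the irreducible variety $\{q\ne0\}\times V$. It vanishes at the points $(t,z(u),u)$ for which $t\neq0$ is small and $u=p(t)+q(t)w$ with $\|w\|<1$. These points form a nonempty Euclidean open subset, so the function vanishes identically. This proves (b). ∎

One consequence is an effective Bertini theorem. Results of this type are due to Kaltofen [1995]; we prove the form that we need.

**Lemma 4** *Let $\Phi(u,y)$ be irreducible of degree $\delta$ and involve $y$, and let $u_0$ be ordinary. There is a nonzero polynomial $\mu$ of degree at most $24\delta^4$ such that $Q_w(t,y)=\Phi(u_0+tw,y)$ is irreducible of degree $\delta$ whenever $\mu(w)\ne0$.*

PROOF. Apply Lemma 3 to $V=\{\Phi=0\}$ at a root of $\Phi(u_0,\cdot)$, with $g=y$, $\Delta=\delta$ and $e=\delta-1$.

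For generic $w$ the polynomial $Q_w$ has degree $\delta$, and we claim that it is squarefree. A repeated factor involving $y$ is excluded because $u_0$ is ordinary. A factor $t-t_1$ would mean that the line meets the set where $\Phi(u,\cdot)$ vanishes identically. That set has codimension at least 2 and does not contain $u_0$, so a generic line through $u_0$ misses it.

For such $w$, Lemma 3(b) shows that $Q_w$ divides every element of $\mathcal R_w$, and hence $\mathcal R_w=0$. By Lemma 3(a), $\mathcal R_w=0$ whenever $\mu(w)\ne0$. The irreducible factor of $Q_w$ that vanishes on $\varphi_w$ must then have degree $\delta$. ∎

## 3 Short roots and low degree

We now leave algorithms aside and show that a curve of high degree has few short points. The method of auxiliary polynomials comes from Bombieri and Pila [1989]. Pila [2009] extended it to algebraic points, and Wilkie [2015] used the pigeonhole principle to construct the polynomial. Our curves may have exponential degree, so the dependence on every parameter matters.

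We use Schottky's theorem (see Conway [1978]). It provides an absolute constant $\kappa\ge2$ with the following property. A function that is holomorphic in a disc, omits the values 0 and 1, and has modulus at most 1 at the center has modulus at most $\kappa$ on the concentric closed disc of half the radius.

**Lemma 5** *Let $Q\in\mathbb C[t,y]$ be irreducible of degree $\delta$ and involve $y$. Let $S,\tau$ be positive integers, $T=\tau^2$ and $h=\lceil\lg(2\kappa T)\rceil$. If $\delta>514S^2h$, then $Q(t,\cdot)$ has an algebraic root of length at most $S$ for at most $11\delta^3\tau$ of the integers $t\in[1,T]$.*

PROOF. At most $\delta^2+2\delta\le2\delta^2$ complex numbers $t$ fail to be ordinary or satisfy $Q(t,0)Q(t,1)=0$. Divide $1,\dots,T$ into $\tau$ blocks of $\tau$ consecutive integers. Discard each block whose center is within $2\tau$ of one of these numbers. This discards at most $10\delta^2\tau$ integers.

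Take a remaining block, with center $t_0$. On the disc $|t-t_0|<2\tau$, the roots of $Q(t,\cdot)$ are at most $\delta$ holomorphic functions that omit 0 and 1. Fix one of them, $\varphi$, and choose $\psi\in\{\varphi,1/\varphi\}$ with $|\psi(t_0)|\le1$. Then $|\psi|\le\kappa$ for $|t-t_0|\le\tau$. Note that taking reciprocals preserves length.

Put
$$d=257S^2h,\qquad A=2^{hd},\qquad K=8Shd,$$
so that $2^K=A^{8S}$. Let $P(t,y)$ have degree less than $d$ in each variable and integer coefficients of absolute value less than $A$. Then $|P(t,\psi(t))|\le d^2A(2\kappa T)^d\le A^3$ for $|t-t_0|\le\tau$. Therefore
$$P(t,\psi(t))=\sum_{i\ge0}\gamma_i\Big(\frac{t-t_0}{\tau}\Big)^i,\qquad|\gamma_i|\le A^3.$$

The disc of radius $A^3$ is covered by $2^{4K}$ squares of side $2^{-K}$. So $(\gamma_0,\dots,\gamma_{K-1})$ lies in one of $2^{4K^2}$ boxes. The number of $P$ with coefficients in $\{0,\dots,A-1\}$ is $2^{hd^3}$, which is larger. Subtracting two of them that share a box, we obtain $P\neq0$ with $|\gamma_i|\le\sqrt2\cdot2^{-K}$ for $i<K$. On the block we have $|t-t_0|\le\tau/2$, and so
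$$|P(t,\psi(t))|\le 2\sqrt2\cdot2^{-K}+2A^32^{-K}\le A^{4-8S}\le A^{-4S}.\tag{2}$$

Suppose that $t$ is an integer in the block and that $\alpha=\psi(t)$ has length at most $S$. The integer polynomial $p=P(t,\cdot)$ satisfies $\|p\|_1\le A^3$. Let $a$ be the leading coefficient of the minimal polynomial of $\alpha$, and let $\alpha_j$ be its roots. Landau's inequality gives $|a|\prod_j\max(1,|\alpha_j|)\le2^S$. If $p(\alpha)\ne0$, then $a^d\prod_jp(\alpha_j)$ is a nonzero integer, whence
$$|p(\alpha)|\ge A^{-3(S-1)}2^{-Sd}>A^{-4S}.$$
This contradicts (2).

Thus every such point $(t,\varphi(t))$ is a zero of $P(t,y)$ if $\psi=\varphi$, and of $y^dP(t,1/y)$ otherwise. This polynomial has degree at most $2d<\delta$, so by Bézout's theorem it shares at most $\delta^2$ zeros with $Q$. Summing over branches and blocks gives at most $\delta^3\tau$ integers besides the discarded ones. ∎

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\Phi\in\mathbb C[u_1,\dots,u_r,y]$ be irreducible of degree $\delta$ and involve $y$, and let $0<\epsilon<1/2$. In any grid of side $M\ge r(2\delta/\epsilon)^C$, all but a fraction $\epsilon$ of the points $u$ are such that every algebraic root $\alpha$ of $\Phi(u,\cdot)$ satisfies*
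$$\delta\le C\operatorname{len}(\alpha)^2\lg(2\delta/\epsilon).$$

PROOF. Put $\tau=\lceil44\delta^3/\epsilon\rceil$ and $R=\lceil96\delta^4/\epsilon\rceil$, and define $T,h$ as in Lemma 5. For a suitable $C$ we have $M\ge4rRT/\epsilon$ and $514h\le C\lg(2\delta/\epsilon)$. Let $S$ be the largest integer with $514S^2h<\delta$. Call $u$ *bad* if $\Phi(u,\cdot)$ has a root of length at most $S$. It suffices to bound the fraction of bad points, and we may assume $S\ge1$.

Choose $u$ in the grid, $w\in\eta\{1,\dots,R\}^r$ and $t\in\{1,\dots,T\}$, uniformly and independently. By (A), $u$ is ordinary except with probability $\epsilon/4$. In that case, by Lemma 4, the restriction of $\Phi$ to the line through $u$ with direction $w$ is irreducible of degree $\delta$, except with probability $\epsilon/4$. In that case, by Lemma 5, $u+tw$ is bad with probability at most $11\delta^3/\tau\le\epsilon/4$.

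Finally, the distributions of $u+tw$ and $u$ differ in total variation by at most $rRT/M\le\epsilon/4$. So $u$ is bad with probability at most $\epsilon$. ∎

In our applications $\delta$ is at most exponential, by (B). The theorem then says that for almost all data,
$$\delta\le L^{O(1)}\operatorname{len}(\alpha)^2.\tag{3}$$
Here and in (A), the exceptional fraction can be made smaller than the reciprocal of any given exponential by enlarging $\beta$. We may therefore combine exponentially many exceptional sets.

## 4 An algorithm for perturbed data

We begin with systems of equations. The hypothesis concerns each coordinate separately, so a solution may generate a field of exponential degree.

**Theorem 2** *There is a randomized algorithm with the following property. Let $F:\mathbb C^N\to\mathbb C^N$ be a rational-coefficient polynomial map written with $L$ bits. For almost all $u$, suppose that $F(z)=u$ has a solution whose coordinates have length at most $S$. Then the number $D$ of solutions is finite, and with probability at least $3/4$ the algorithm, which is not told $S$, halts in time polynomial in $S$ and the input length. It outputs $D$ and a table from which the $i$th solution, for any given $i\le D$, can be computed exactly in polynomial time.*

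PROOF. If $\det F'$ is identically zero, every value of $F$ is critical, and the statement is vacuous by (A) and (B). So assume that $F$ has dense image. Let $D$ be the cardinality of a generic fiber. By the inverse function theorem, the fiber over a regular value has at most $D$ points.

For $1\le j\le N$, let $\Phi_j$ be the irreducible polynomial with $\Phi_j(F(z),z_j)=0$. For the analysis only, fix a linear form $\ell$ that separates the points of a generic fiber, and let $\Phi_0$ be the irreducible polynomial with $\Phi_0(F(z),\ell(z))=0$. Its degree in $y$ is at least $D$. All the degrees $\delta_j=\deg\Phi_j$ are at most exponential. Put $\Delta=\max_{j\ge1}\delta_j$.

Almost every $u$ is a regular value of $F$ and is ordinary for every $\Phi_j$. For such $u$ we solve the system in time polynomial in $\Delta$ and the input length. This suffices, since (3) gives $\Delta\le L^{O(1)}S^2$.

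*Planting a solution.* Draw an integer vector $z_0$ with polynomially many random bits, and put
$$u(t)=F(z_0)+t\,(u-F(z_0)).$$
Let $z(t)$ be the solution of $F(z)=u(t)$ through $z_0$. We claim that the following hold with probability at least $3/4$.

1. $F'(z_0)$ is nonsingular, and $F(z_0)$ is ordinary for every $\Phi_j$.
2. $Q_j(t,y)=\Phi_j(u(t),y)$ is irreducible of degree $\delta_j$ for $0\le j\le N$.
3. If $j\ge1$ and $e<\delta_j$, no nonzero $P$ of degree at most $e$ satisfies $P(t,z_j(t))=O(t^{(e+1)^2})$.

Since $F$ has dense image, conditions 1 and 2 follow from the nonvanishing at $z_0$ of a nonzero polynomial of exponential degree. For condition 2, use Lemma 4 at the point $u$ with $w=F(z_0)-u$.

For condition 3, let $W(z_0)$ be the Wronskian at $t=0$ of the functions $t^az_j(t)^b$ with $a+b\le e$. There are at most $(e+1)^2$ of these functions, so $W(z_0)\ne0$ is sufficient. Repeated differentiation of $z'=F'(z)^{-1}(u-F(z_0))$ shows that $W$ is a polynomial of exponential degree divided by a power of $\det F'(z_0)$.

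To see that $W$ is not identically zero, take any $z_0$ satisfying conditions 1 and 2. The functions are linearly independent, because $Q_j$ is irreducible of degree greater than $e$. Being holomorphic, they have a nonzero Wronskian at some small $t_1$. Starting from $z(t_1)$ in place of $z_0$ changes the parameter $t$ affinely and preserves their span. Hence $W(z(t_1))\ne0$. The claim now follows from (A).

*Finding the relations.* For each $j\ge1$, try $e=1,2,\dots$ until the rational linear system in condition 3 has a nonzero solution. This first happens at $e=\delta_j$, and by Lemma 2 the solution is a scalar multiple of $Q_j$. By Lemma 1 and Edmonds [1967], this takes polynomial time.

*Finding the monodromy.* Let $\Sigma$ be the set of $t$ that fail to be ordinary for one of $Q_1,\dots,Q_N$. It has at most $N\Delta^2$ points, and $0,1\notin\Sigma$. Draw polynomially many rational horizontal and vertical lines that miss $\Sigma$ and place each point of $\Sigma$ in its own bounded cell. Join 0 and 1 to these lines by rational segments that miss $\Sigma$. The cycles of the resulting graph generate the fundamental group of $\mathbb C\setminus\Sigma$. By root separation, its vertices need only polynomially many bits.

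Over one edge of the graph, the zeros of $Q_j$ form disjoint arcs in $[0,1]\times\mathbb C\subset\mathbb R^3$. Connected components of semialgebraic sets in a fixed dimension can be computed in polynomial time (Schwartz and Sharir [1983]; Basu, Pollack and Roy [2006]). So we can match the roots at the two ends of every edge.

This gives generators for the monodromy group $\Gamma$, acting on the disjoint union of the root sets of $Q_1(1,\cdot),\dots,Q_N(1,\cdot)$. That union has at most $N\Delta$ elements. We also obtain the tuple $\omega=(\omega_1,\dots,\omega_N)$ reached by continuing $z(t)$ along a path from 0 to 1.

*The solutions form one orbit.* The identity $F(z(t))=u(t)$ persists under continuation, so every tuple in $\Gamma\omega$ solves $F(z)=u$. Since $Q_0$ is irreducible, continuation around loops carries $\ell(z(t))$ to every root of $Q_0(1,\cdot)$, and the loops can be chosen to miss $\Sigma$. There are at least $D$ such roots. Thus $\Gamma\omega$ has at least $D$ elements, and it is the entire fiber.

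Let $\Gamma_j$ be the subgroup fixing $\omega_1,\dots,\omega_j$, with $\Gamma_0=\Gamma$. Sets $T_j$ of left coset representatives for $\Gamma_j$ in $\Gamma_{j-1}$ can be computed in polynomial time (Furst, Hopcroft and Luks [1980]). Each solution is uniquely of the form $g_1\cdots g_N\omega$ with $g_j\in T_j$. So $D=\prod_j|T_j|$, and the roots, $\omega$ and the $T_j$ make up the required table. ∎

For example, if $F$ consists of the elementary symmetric functions, there are $N!$ solutions and the algorithm runs in polynomial time without being told of the symmetry.

We return to (1), for now with $k=0$. Write $f=(f_1,\dots,f_m)$ and $z=(x,\lambda)$. The stationarity equations are
$$f(x)=b,\qquad -\nabla f_0(x)-\sum_i\lambda_i\nabla f_i(x)=c.\tag{4}$$
They have the form $\Psi(z)=(b,c)$ for a polynomial map $\Psi$. In Section 5 we will sometimes hold $b$ fixed, so we allow the data to be either $u=(b,c)$ or $u=c$.

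A *seed* is a rational solution $(z_0,u_0)$ of (4) with $\Psi'(z_0)$ nonsingular. Let $V$ be the irreducible component through the seed of the set of complex solutions $(z,u)$. Near the seed it is a graph $z(u)$. When $u=(b,c)$, the variety $V$ is the whole graph of $\Psi$.

Let $\Phi(u,y)$ be the irreducible polynomial that vanishes on $V$ when $y=f_0(x)+c^Tx$, and let $\delta$ be its degree. The next lemma shows that $\delta$ controls the stationary points as well as their values.

**Lemma 6** *Every linear form $\ell(x)$ satisfies a nonzero relation $G(u,\ell(x))=0$ on $V$ of degree at most $\delta^2$. If $u=(b,c)$, the same holds for each $\lambda_i$, and a generic fiber of $\Psi$ has at most $\delta$ points.*

PROOF. Near the seed, put $\varphi(u)=f_0(x(u))+c^Tx(u)$. Equations (4) give $\partial\varphi/\partial c_j=x_j$ and, if $b$ varies, $\partial\varphi/\partial b_i=-\lambda_i$. Differentiating $\Phi(u,\varphi(u))=0$ yields
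$$\Phi_y\,x_j=-\Phi_{c_j},\qquad\Phi_y\,\lambda_i=\Phi_{b_i}.\tag{5}$$
These identities extend to all of $V$ by irreducibility. For $\ell(x)=\sum a_jx_j$, apply (C) to
$$G(u,s)=\operatorname{res}_y\Big(s\,\Phi_y+\sum_ja_j\Phi_{c_j},\ \Phi\Big).$$
The multipliers are treated in the same way. Finally, at an ordinary $u$, equations (5) determine $z$ from the value $y$. ∎

**Theorem 3** *There is a randomized algorithm with the following property. For every program (1) and almost all data, suppose that the minimum is attained and that the optimal value has length $S$. Then the following hold with probability at least $3/4$.*

*(a) If $k=0$, the algorithm computes the optimal value and a minimizer exactly, and halts in time polynomial in $S$ and the input length. It is not told $S$.*

*(b) For general $k$, given a bound $\bar S\ge S$, it does the same in time $2^k$ times a polynomial in $\bar S$ and the input length.*

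PROOF. (a) For almost all data, $b$ is a regular value of $f$, so every minimizer extends to a solution of (4). If $\det\Psi'$ is identically zero, then (4) is unsolvable for almost all data and there is nothing to prove.

Otherwise the optimal value is a root of $\Phi(u,\cdot)$, and (3) gives $\delta\le L^{O(1)}S^2$. Run the algorithm of Theorem 2 on $F=\Psi$. By Lemma 6, the quantities in its proof satisfy $\Delta\le\delta^2$ and $D\le\delta$. So we can list all solutions of (4) within the stated time. The list is closed under conjugation over $\mathbb Q$, so each solution generates a field of degree at most $D$. By (D) we can select a solution with real $x$ and least objective value.

(b) For each subset $J$ of the inequalities, form the program in which those in $J$ become equalities and the others are dropped. Exclude the exceptional data of all $2^k$ programs. If $J$ is the active set of a minimizer of (1), then that point is a local minimizer of program $J$. It is therefore stationary, and its value has length $S$. The argument for (a) shows that it is listed in time polynomial in $\bar S$ and the input length. Run each of the $2^k$ computations for that long, and return the best listed point that is real and feasible for (1). ∎

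The proof also gives a lower bound. When $k=0$, for almost all data every stationary value has length at least $\sqrt D/L^{O(1)}$, where $D$ is the generic number of complex stationary points. Counts of the kind made by Nie and Ranestad [2009] thus bound the size of the answer on inputs of polynomial length.

## 5 Polynomial time

We now remove the perturbation. The given instance may be degenerate, so we approach it along a curve. Given a seed and rational target data $u^*$, put
$$u(t)=u^*+(1-t)^2(u_0-u^*)+t(1-t)w.\tag{6}$$
A *limit point* is a limit of vectors $x$ with $((x,\lambda),u(t))\in V$, taken along a sequence $t\to1$, $t\ne1$. The multipliers need not converge.

**Lemma 7** *Suppose we are given the program, a seed, $u^*$, and an integer $\bar\delta\ge\delta$. Let $w$ have random positive integer entries with polynomially many bits. Then with probability at least $9/10$, in time polynomial in $\bar\delta$ and the input length, we can compute a list of at most $2\bar\delta^2$ points that contains all limit points. Each listed point generates a field of degree at most $2\bar\delta^2$.*

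PROOF. Put $\Delta=\bar\delta^2$ and $e=2\Delta$. By Lemma 6, Lemma 3 applies to each of the $(e^4+1)^n$ linear forms $\ell(x)$ with coefficients in $\{0,\dots,e^4\}$. By (A), with the stated probability none of the corresponding polynomials $\mu$ vanishes at $w$.

For any such $\ell$, Lemma 1 and linear algebra produce a nonzero integer polynomial $P\in\mathcal R_w$. Divide $P$ by the highest possible power of $1-t$ and set $t=1$. (Vavasis and Zippel use the same device in their degenerate case.) The result is a nonzero polynomial $p_\ell$ of degree at most $e$. By Lemma 3(b), $p_\ell(\ell(x))=0$ at every limit point.

We assemble the coordinates one at a time. Start with $\ell_1=x_1$ and the set $Z_1$ of roots of $p_{x_1}$. Suppose that $Z_j\subset\mathbb C^j$ has at most $e$ points and that they are separated by $\ell_j$. Extend each point by each root of $p_{x_{j+1}}$, giving at most $e^2$ candidates. Two candidates agree under $\ell_j+ax_{j+1}$ for at most one $a$. So some $a\in\{1,\dots,e^4\}$ gives a form $\ell_{j+1}$ that separates all of them. Let $Z_{j+1}$ consist of the candidates at which $p_{\ell_{j+1}}(\ell_{j+1})=0$. There are at most $e$ of these.

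By induction, $Z_j$ contains the projection of every limit point and is closed under conjugation. Its points therefore generate fields of degree at most $e$, and (D) applies to every test above. We return $Z_n$. ∎

We consider two kinds of classes of programs with $k=0$.

DEFINITION. *A class is of **type I** if it is closed under rational changes of $b$ and $c$, and each constraint map $f:\mathbb R^n\to\mathbb R^m$ is proper, meaning that bounded sets have bounded preimages. A member is **admissible** if it has a minimizer $x^*$ that is stable: the distance from $x^*$ to $f^{-1}(b')$ tends to 0 as $b'\to b$ with $b'>b$ componentwise.*

*A class is of **type II** if it is closed under rational changes of $c$ and each member has the following properties: $f_1=x^Tx$, the feasible set is connected, the constraint gradients are independent on it, and a rational feasible point is supplied with the input. Every member is admissible.*

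A minimizer is stable if the constraint gradients are independent there. It is also stable if every constraint has its own squared slack variable. So type I covers arbitrarily degenerate inequality programs inside a ball, provided that the class allows linear costs on the slack variables. Type II covers optimization over a fixed manifold, such as a sphere or a connected Stiefel manifold.

**Theorem 4** *For a class of type I or II, the following are equivalent.*

*(a) The optimal value of every admissible member has length polynomial in the input length.*

*(b) A randomized polynomial-time algorithm computes the optimal value and a minimizer of every admissible member exactly, with probability at least $3/4$.*

PROOF. Statement (b) implies (a), since the output must be written. Assume (a), and fix an admissible member with data $u^*$. We find a seed, bound $\delta$ by a fixed polynomial in the input length, and show that some limit point is a minimizer. The algorithm then returns the best real feasible point in the list of Lemma 7.

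*Type I.* By stability, the image of $f$ contains an open set. So some $m\times m$ minor of $f'$ is a nonzero polynomial, and it is nonzero at an integer point $x_0$ with polynomially many bits. The reciprocal of this minor, and the first and second derivatives of $f$ near $x_0$, are at most exponential. By the inverse function theorem, the image of $f$ contains a box around $f(x_0)$ of side $2^{-L^{O(1)}}$.

For every regular value $b$ in this box and every $c$, a minimizer exists, is stable, and extends to a solution of (4). It follows that $\det\Psi'$ is not identically zero, so a random integer $z_0$ gives a seed with high probability. Place a grid in the product of the box with the unit cube of vectors $c$. It contains a point with polynomially many bits at which $b$ is regular and (3) holds. This point defines an admissible member, so (a) and (3) bound $\delta$ by a polynomial.

Now follow (6) for real $t\uparrow1$. Since $w>0$, we eventually have $b(t)>b^*$. With high probability $b(1/2)$ avoids the hypersurface containing the critical values of $f$, and then $b(t)$ is regular for all but finitely many $t$. Thus for $t$ near 1, the program with data $u(t)$ has a minimizer $x(t)$ that extends to a point of $V$.

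By properness, $x(t)$ has a convergent subsequence, and its limit is feasible for $u^*$. By stability, there are feasible points for $u(t)$ that tend to $x^*$. Comparing objective values shows that the limit is a minimizer.

*Type II.* Let $X$ be the feasible set and $x_0$ the supplied point. Choose an integer $\rho$ of polynomial length such that $\nabla^2f_0(x_0)+2\rho I$ is positive definite. Take $\lambda=(\rho,0,\dots,0)$ and define $c$ by (4). The Hessian of the Lagrangian is positive definite and the constraint gradients are independent, so this is a seed.

The real solutions $(x,\lambda,c)$ of (4) form a connected set, homeomorphic to $X\times\mathbb R^m$. At each of them the Jacobian of (4) with respect to $(x,c)$ has full row rank. So each lies on exactly one irreducible component, and by connectedness they all lie on $V$.

In particular, for every real $c$ the optimal value is a root of $\Phi(c,\cdot)$. As before, (a) and (3) bound $\delta$ by a polynomial. Since $X$ is compact, the minimizers along (6) accumulate at a minimizer for $u^*$. ∎

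The algorithm never returns an infeasible point. So under (a), the question of whether the optimal value is at most a given rational number is decided with one-sided error.

As a check, let $f_0,\dots,f_m$ be quadratic. The $\delta$ points in which a generic line meets $\Phi=0$ come from isolated solutions of $n$ equations of bidegree $(1,1)$ and $m+1$ equations of bidegree $(2,1)$. Here the two groups of variables are $x$, and $\lambda$ together with the parameter of the line. The bihomogeneous Bézout bound gives $\delta\le2^{m+1}\binom{n+m+1}{m+1}$. We recover, with randomization, the known polynomial bounds for a ball and a fixed number of further quadratic inequalities, without using bisection or second-order conditions.

We close with examples showing that the main hypotheses cannot be dropped unless $\mathbf{NP}\subseteq\mathbf{BPP}$. For a graph with edge set $E$, let $q(x)=\sum_{ij\in E}x_ix_j$. Minimizing $q$ over $\{\pm1\}^n$ is the maximum cut problem, and sufficiently small changes of the data do not conceal its value.

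- *The right-hand side must vary, or the feasible set must be connected.* With fixed constraints $x_i^2=1$, the minimum of $q+c^Tx$ is a short rational for every $c$.
- *The linear cost must vary.* The minimum of $\sum_ix_i^4+2\sum_{ij\in E}x_i^2x_j^2$ on $x^Tx=b$ is $b^2$ divided by the independence number (Motzkin and Straus [1965]).
- *The factor $2^k$ cannot be made polynomial.* Over any rational box, $q+c^Tx$ attains its minimum at a vertex, so the answer is always short.
- *Theorem 3 needs a short value, not merely short coordinates.* The constraints $x_i^2=b_i$ make every coordinate short for all data.
- *Stability is needed in Theorem 4.* Under the constraints $x_i^2-1=b_i$ and $x_i^3-x_i=b_i'$, every feasible point is a short rational vector. Yet $b=b'=0$ gives the feasible set $\{\pm1\}^n$.

We do not know whether the randomization can be removed.
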